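# Learning to Act from a Teacher with a Private Ordering of Objects

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Khardon's model of learning to act, a relational rule that matches in several ways uses its lexicographically first binding, and the learner knows the underlying ordering of objects. We study what happens when this knowledge is slightly incomplete. There are $n$ objects, and the position of each is unknown relative to at most $w$ others. For constant $w$, $O(n)$ example runs suffice if computation is unlimited. We assign to every rule a syntactic *depth* $\alpha$, and show that it determines what efficient learners need. Assume that sparse parity with inverse-polynomial noise is hard. Then for every rule of depth $\alpha\ge3$ built from distinct unnegated predicates, and every $\gamma>0$, there is a constant $w$ for which no polynomial time learner succeeds with $o(n^{\alpha/2-\gamma})$ runs, even if it knows the rule. Unconditionally, for constant $w$, lists of rules of depth at most $\alpha$ are learnable in polynomial time from $\tilde O(n^{\max(1,\alpha/2)})$ runs of any length.

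**Keywords:** learning to act, rule based systems, variable binding, computational sample complexity, mistake bounds

## 1. Introduction

Khardon (1999) proved that priority lists of relational rules can be learned efficiently from runs of a teacher. The number of runs depends on the vocabulary, but need not depend on the number of objects. This is the statistical advantage of a relational strategy over its propositional instantiation.

The result uses a convention. When several bindings satisfy a rule, the teacher takes the lexicographically first one, and the learner computes this same binding when it tests the rule. The two agents must therefore enumerate objects in the same order. We ask how far the result can be extended when they do not.

With unlimited computation the extension is cheap. An ordering of $n$ objects takes $O(n\log n)$ bits, so Khardon's theorem on Occam algorithms gives a nearly linear sample bound. An efficient learner can instead instantiate all rules, which takes $\tilde O(n^v)$ runs for rules with $v$ variables. We locate the answer between these bounds when the ordering is almost known, that is, when each object is uncertain relative to only a constant number $w$ of others.

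The answer depends on the variables that do not appear in the action. These form a forest, and the *depth* of a rule counts the variables on the longest branch that can affect the action. Call a rule *plain* if its condition consists of unnegated atoms with distinct base predicates and contains all its variables. Under a standard assumption on sparse noisy parities, we show the following for every plain rule whose action has an argument. The best exponent of $n$ that efficient learners can achieve for all constant $w$ is exactly

$$\max\{1,\ \mathrm{depth}/2\}.$$

The lower bound holds for a single known rule, in worlds with one step, and for any efficient representation of the learned strategy. The upper bound needs no assumption, and holds for unknown lists of rules in arbitrary worlds. Its main ingredient is a deterministic on-line algorithm for sparse polynomials of degree $\alpha\ge2$ that makes $O(n^{\alpha/2}\log n)$ mistakes. This includes odd $\alpha$, where the on-line methods we know of give the exponent $\lceil\alpha/2\rceil$.

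If nothing is known about the ordering, the lower bound still holds, but we do not have a matching algorithm.

Section 2 presents the model and defines depth. Section 3 proves the lower bound and Section 4 the upper bound. Section 5 discusses earlier work, and Section 6 concludes. The on-line algorithm is analyzed in the Appendix.

## 2. The model

Consider a dispatcher who handles a parcel by choosing a driver, then a van for that driver, then a dock for that van. Whenever several choices would do, she takes the one whose card comes first in her card file. An apprentice knows this procedure and has a slightly shuffled copy of the file, but sees only the dock. When he predicts the wrong dock, he cannot tell which choice went wrong. We want to know how many parcels he must watch.

### 2.1. Acting and learning

We follow Khardon (1999). A world is a partially observable Markov decision process with a distribution over initial states and goals. A *run* records the situations observed and the actions taken, until the goal holds or $N$ steps have passed. The *quality* $Q(s)$ of a strategy $s$ is the probability that its run reaches the goal.

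The learner receives independent runs of a deterministic teacher $t$. With probability at least $1-\delta$ it must output a strategy $s$ with $Q(s)\ge Q(t)-\epsilon$. It is *efficient* if both it and its output run in polynomial time. We use two facts, taken from Khardon's Theorem 3.1 and its proof.

- **(K1)** If $t$ belongs to a finite class $H$ of deterministic strategies, it suffices to output any member of $H$ consistent with $\epsilon^{-1}\ln(|H|/\delta)$ runs.
- **(K2)** If a deterministic $s$ is consistent with a random run of $t$ with probability at least $1-\epsilon$, then $Q(s)\ge Q(t)-\epsilon$.

The teacher uses a priority list from Khardon's class $k$-IP-SD-PPRS. A rule has a sequence of variables $x_1,\dots,x_v$, a condition that is a conjunction of at most $k$ possibly negated atoms, and an action whose arguments are variables. Atoms may use goal and support predicates, whose values can be computed from the situation. The first rule that matches chooses the action, and the list ends with $\mathtt{True}\to$ no-op.

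The vocabulary, the arities and $k$ are fixed, so the number of possible rules is a constant. Constants in $O(\cdot)$ may depend on them.

### 2.2. Private orderings

Situations draw their objects from a universe of $n$ named objects. The teacher has a linear order $\prec$ on this universe. It uses the matching binding of $(x_1,\dots,x_v)$ that is lexicographically first under $\prec$.

*Definition 2.1 (slack).* The learner is given a partial order $P$, and is promised that $\prec$ extends $P$. The problem has *slack* $w$ if every object is incomparable in $P$ with at most $w$ others.

Slack $0$ is Khardon's setting, and slack $n-1$ allows complete ignorance. An antichain of $P$ has at most $w+1$ elements, so $P$ has at most $(w+1)^n$ extensions. By (K1), for fixed $\epsilon,\delta$, a learner with unlimited time needs only $O(n\log(w+2))$ runs.

For any slack, the teacher is also a priority list of $O(n^v)$ ground rules. The greedy algorithm for decision lists (Rivest, 1987; Khardon, 1999) therefore learns it efficiently from $O(n^v\log n)$ runs.

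### 2.3. The depth of a rule

A variable is *shown* if it is an argument of the action, and *hidden* otherwise. Two variables are *adjacent* if they occur in a common atom. For variables, "precedes" and "follows" refer to the sequence $x_1,\dots,x_v$.

*Definition 2.2 (depth).* For a hidden variable $x$, consider the adjacency graph on $x$ and the hidden variables that follow it. Let $T(x)$ be the connected component of $x$ in this graph, and let
$$\mathrm{Anc}(x)=\{u \text{ hidden}: x\in T(u)\}.$$
Call $x$ *active* if some shown variable that follows $x$ is adjacent to a member of $T(x)$. The *depth* of the rule is the largest $|\mathrm{Anc}(x)|$ over active $x$, or $0$ if there is none.

*Table 1.* Depths of some rules with action $A(y)$.

| Condition | Variable sequence | Depth |
|---|---|---|
| $p_1(x_1,x_2)\wedge p_2(x_2,x_3)\wedge\dots\wedge p_r(x_r,y)$ | $x_1,\dots,x_r,y$ | $r$ |
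| The same | $x_r,\dots,x_1,y$ | $1$ |
| $p_1(x_1,y)\wedge\dots\wedge p_r(x_r,y)$ | $x_1,\dots,x_r,y$ | $1$ |
| Any | $y$ first | $0$ |

**Lemma 2.3.** *Let $u_1,\dots,u_r=x$ be the members of $\mathrm{Anc}(x)$ in sequence. Then $T(u_1)\supset\dots\supset T(u_r)$ and $\mathrm{Anc}(u_j)=\{u_1,\dots,u_j\}$. Every hidden variable outside $T(x)$ that is adjacent to a member of $T(x)$ belongs to $\mathrm{Anc}(x)$.*

**Proof:** If $u$ precedes $u'$ and $T(u)$ meets $T(u')$, then $T(u')\subset T(u)$, since $T(u')$ is connected and all its members follow $u$. This gives the first two claims.

A hidden neighbor $u$ outside $T(x)$ must precede $x$. The set $T(x)\cup\{u\}$ is then connected and has $u$ as its first member, so $x\in T(u)$. □

## 3. A lower bound

### 3.1. Rules as table lookups

We first show that every plain rule of depth $\alpha$ can read $\alpha$ entries of a secret table and reveal just one chosen function of them.

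**Lemma 3.1.** *Fix a plain rule of depth $\alpha\ge1$ and a finite alphabet $\Sigma$. For every $d$ there are a universe of $\Theta(d)$ objects, a partial order $P$ of slack $|\Sigma|-1$, two ground actions $A_0,A_1$, and an extension $\prec_s$ of $P$ for each table $s:[d]\to\Sigma$, with the following property.*

*Given $i_1,\dots,i_\alpha\in[d]$ and $f:\Sigma^\alpha\to\{0,1\}$, one can efficiently construct a situation, without knowing $s$, in which the rule under $\prec_s$ takes the action $A_{f(s(i_1),\dots,s(i_\alpha))}$.*

**Proof:** Choose an active variable $u_\alpha$ with $\mathrm{Anc}(u_\alpha)=\{u_1,\dots,u_\alpha\}$, listed in sequence. Let $y$ be a shown variable that follows $u_\alpha$ and is adjacent to a member of $T(u_\alpha)$. For $u\in T(u_1)$, let $h(u)$ be the largest $j$ with $u\in T(u_j)$. Note that $h(u_j)=j$.

The objects are $\mathbf 0,\mathbf 1,\bot$ and all tuples $\langle i;\sigma_1,\dots,\sigma_j\rangle$ with $i\in[d]$, $1\le j\le\alpha$ and $\sigma_1,\dots,\sigma_j\in\Sigma$. Tuples that differ only in their last symbol form a *block*, and the three special objects form singleton blocks. The order $P$ arranges the blocks in a fixed sequence and leaves each block unordered. In each block of tuples with index $i$, the order $\prec_s$ puts first the tuple that ends in $s(i)$.

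For $\sigma\in\Sigma^\alpha$ define a binding $\beta_\sigma$ by
$$
\beta_\sigma(u)=\begin{cases}
\langle i_{h(u)};\sigma_1,\dots,\sigma_{h(u)}\rangle & \text{if } u\in T(u_1),\\
\mathbf 0\text{ or }\mathbf 1,\text{ according to }f(\sigma) & \text{if } u=y,\\
\bot&\text{otherwise.}
\end{cases}
$$
Let the predicate of each atom hold on exactly the tuples that the bindings $\beta_\sigma$ give to that atom. This defines a situation, because the predicates are distinct.

Every $\beta_\sigma$ matches. Conversely, a matching binding agrees on each atom with some $\beta_\sigma$, so each variable has a value of the displayed form. Adjacent members of $T(u_j)$ carry the same $j$th symbol. Since $T(u_j)$ is connected, all its members carry one symbol $\sigma_j$. The atom joining $y$ to $T(u_\alpha)$ then forces $y$ to have the value $f(\sigma)$. Hence the $\beta_\sigma$ are the only matching bindings.

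Suppose $\sigma$ and $\sigma'$ first differ at position $j$. Then $\beta_\sigma$ and $\beta_{\sigma'}$ differ only on $T(u_j)\cup\{y\}$. Their first difference is at $u_j$, where the two values lie in one block. The first binding under $\prec_s$ therefore has $\sigma_j=s(i_j)$ for all $j$. All shown variables other than $y$ equal $\bot$, so the action depends only on $f(\sigma)$. □

### 3.2. Hardness

We use the sparse form of learning parity with noise. It goes back to Feige (2002) and Alekhnovich (2003). Versions with inverse-polynomial noise are used by Applebaum, Barak, and Wigderson (2010) and discussed by Dao and Jain (2024).

**Assumption 3.2 (sparse LPN).** *For every integer $\alpha\ge3$ and every $0<\gamma<1/2$ there is $\theta>0$ such that the following holds. Let $G$ be a matrix over $\mathbb F_2$ with $d$ columns and $\lfloor d^{\alpha/2-\gamma}\rfloor$ independent rows, each uniform among vectors of weight $\alpha$. Let $s$ and $u$ be uniform vectors, and let $e$ have independent entries equal to $1$ with probability $d^{-\theta}$. Every probabilistic polynomial time algorithm has advantage $o(1)$ in distinguishing $(G,Gs+e)$ from $(G,u)$.*

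Some assumption is needed. If P = NP, a consistent ordering can be found efficiently and (K1) applies.

**Theorem 3.3.** *Suppose Assumption 3.2 holds. For every plain rule $\rho$ of depth $\alpha\ge3$ and every $\gamma>0$, there is a constant $w$ such that no efficient learner for slack $w$ achieves $\epsilon=\delta=1/10$ with $o(n^{\alpha/2-\gamma})$ runs. This holds even if the teacher is known to use only $\rho$, all its runs succeed, and $N=1$.*

**Proof:** We may assume $\gamma<1/2$. Take $\theta$ from the assumption, and an odd constant $B\ge2\alpha/\theta$.

Consider $B$ independent pairs $(s,e)$ that share the matrix $G$. The resulting $B$ columns are jointly indistinguishable from uniform columns. Indeed, we can replace them one at a time, since the other columns can be generated from $G$ alone. We view the $B$ secrets as one table $s:[d]\to\Sigma$ with $\Sigma=\mathbb F_2^B$. A row then consists of indices $i_1<\dots<i_\alpha$ and a vector $c'\in\Sigma$. In the *noisy* case $c'=\sum_j s(i_j)+e$, and in the *uniform* case $c'$ is uniform.

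Apply Lemma 3.1, so that $w=2^B-1$ and $n=\Theta(d)$. From a row and a fresh uniform bit $b$, form $c=c'+(b,\dots,b)$. Construct the situation for $i_1,\dots,i_\alpha$ and
$$f(\sigma)=\mathrm{majority}\Big(c+\sum_j\sigma_j\Big).$$
Let $W_s$ be the world whose initial situation is generated in this way from a noisy row. The goal is a fixed atom not used in $\rho$. The teacher's action under $\prec_s$ leads to a fixed goal state, and all other actions fail. Thus the teacher has quality $1$.

The teacher's action is $A_b$ unless most bits of $e$ are $1$. This exception has probability at most
$$2^Bd^{-\theta B/2}\le2^Bd^{-\alpha}.$$

Suppose an efficient learner with the stated sample size exists. Given the rows, turn each into a run consisting of its situation, the action $A_b$, and the goal state. Reserve one row, and give the learner as many of the others as it needs. Accept if its output takes the action $A_b$ on the reserved situation. Reject if either computation exceeds its time bound.

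In the noisy case, these runs can be coupled to equal true runs in $W_s$ with probability $1-o(1)$. We therefore accept with probability at least $0.81-o(1)$. In the uniform case, the reserved bit $b$ is independent of its situation and of the training runs, so we accept with probability at most $1/2$. This contradicts the assumption. □

Even the smallest positive slack permits arbitrarily large exponents.

**Corollary 3.4.** *Suppose Assumption 3.2 holds. For every $c$ there is a plain rule with binary predicates that cannot be learned efficiently from $O(n^c)$ runs, even if the teacher's ordering is obtained from a known ordering by swapping some disjoint adjacent pairs.*

**Proof:** Take an integer $q\ge\max(3,2c+1)$. Run the preceding proof with rows of weight $q$ and $\gamma=1/4$, but store the secrets as a table of $dB$ bits. Apply Lemma 3.1 with $\Sigma=\{0,1\}$ to the first rule of Table 1, with $r=qB$. This rule can read all $qB$ bits on which $f$ depends. □

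For small depth we need only a statistical bound.

**Lemma 3.5.** *For a plain rule with a shown variable and slack $1$, every learner needs $\Omega(n)$ runs to achieve $\epsilon=\delta=1/10$.*

**Proof:** Use an object $\bot$ and $d=\lfloor(n-1)/2\rfloor$ pairs, each ordered by an independent fair coin. A situation picks a uniform pair and allows just two bindings: one shown variable takes either member of the pair, and all other variables equal $\bot$. Only the teacher's action succeeds.

After at most $d/2$ runs, at least half the pairs are unseen, so the expected failure probability is at least $1/4$. The required guarantee would make it at most $0.19$. □

## 4. A matching algorithm

We express the choice between two actions as the sign of a sparse polynomial, learn to predict such signs, and then deal with the unknown list.

### 4.1. Comparing two actions

For each antichain $M$ of $P$ and each $o\in M$, let $z_{o,M}$ be $1$ if $o$ is the $\prec$-first member of $M$, and $0$ otherwise. There are at most $2^wn$ such unknowns. The $\prec$-first member of any nonempty set $C$ belongs to the antichain $\min_P C$ of its minimal elements.

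Fix a rule and a situation. An *outcome* is an assignment $a$ to the shown variables that extends to a matching binding. Let $\beta^a$ be its lexicographically first matching extension. The rule chooses the outcome whose $\beta^a$ comes first.

**Lemma 4.1.** *Let the rule have $v$ variables and depth $\alpha$. Given distinct outcomes $a,a'$, one can efficiently construct a polynomial $p$ such that $p(z)\ge1$ if $\beta^a$ comes before $\beta^{a'}$, and $p(z)\le-1$ otherwise. It is a sum of at most $2^v(w+1)^v$ monomials with coefficients $\pm1$, repetitions allowed, and has degree at most $\max(1,\alpha)$.*

**Proof:** Let $x$ be hidden, and let $\bar o$ assign objects to $\mathrm{Anc}(x)\setminus\{x\}$. Consider the assignments to $T(x)$ that, together with $\bar o$ and $a$, satisfy every conjunct involving $T(x)$. Let $C^a_x(\bar o)$ be the set of values they give to $x$. By Lemma 2.3, these conjuncts involve no other variables.

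When $\bar o$ is taken from $\beta^a$, the first member of $C_x^a(\bar o)$ is $\beta^a(x)$. Otherwise we could change $\beta^a$ on $T(x)$ and obtain an earlier matching extension of $a$.

Let $y$ be the first shown variable on which $a$ and $a'$ differ. Put $c_y=1$ if $a(y)\prec a'(y)$, and $c_y=-1$ otherwise. This is linear in the unknowns for the antichain $\min_P\{a(y),a'(y)\}$.

For hidden $x$ preceding $y$, put $c_x=0$ unless $\beta^a$ and $\beta^{a'}$ agree on $\mathrm{Anc}(x)\setminus\{x\}$ and differ on $x$. In that case put $c_x=1$ if $\beta^a(x)\prec\beta^{a'}(x)$, and $c_x=-1$ otherwise. For all remaining variables put $c_x=0$. Define
$$p=\sum_{i=1}^v2^{v-i}c_{x_i}.$$
The first nonzero summand belongs to the first variable on which the bindings differ. It has the required sign, and exceeds all later summands together by at least $1$.

It remains to express $c_x$ for hidden $x$ preceding $y$. If $x$ is not active, every shown neighbor of $T(x)$ precedes $x$, and hence precedes $y$. Then $C_x^a=C_x^{a'}$ and $c_x=0$.

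If $x$ is active, list $\mathrm{Anc}(x)$ as $u_1,\dots,u_r$, where $r\le\alpha$. For objects $o_1,\dots,o_r$ write
$$C_j=C^a_{u_j}(o_1,\dots,o_{j-1}),\qquad C'_j=C^{a'}_{u_j}(o_1,\dots,o_{j-1}),\qquad M_j=\min\nolimits_P(C_j\cup C_j').$$
Then
$$c_x=\sum_{o_1,\dots,o_r}\big([o_r\in C_r]-[o_r\in C'_r]\big)\prod_{j=1}^r z_{o_j,M_j},$$
where the sum is over sequences with $o_j\in M_j$ for all $j$, and $o_j\in C_j\cap C_j'$ for $j<r$.

To check this, suppose both bindings take the values $o_1,\dots,o_{j-1}$ on $u_1,\dots,u_{j-1}$. The factor $z_{o_j,M_j}$ selects the earlier of $\beta^a(u_j)$ and $\beta^{a'}(u_j)$. This object lies in both $C_j$ and $C_j'$ exactly when the two values coincide. Otherwise it lies only in the set of the binding with the earlier value. The formula follows by induction on $j$. It has at most $(w+1)^r$ terms. □

### 4.2. Predicting signs on-line

In each round of the following problem, the algorithm receives a polynomial $p$ in $F$ unknowns, predicts a label $y\in\{-1,1\}$, and is then told the label. Each $p$ is a sum of at most $b$ monomials of degree at most $\alpha$, with coefficients $\pm1$. The polynomials may be chosen adaptively.

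**Lemma 4.2.** *Fix $\alpha\ge2$. There are a bound*
$$m=O\big(b^4(F+b^4)^{\alpha/2}\log(F+b)\big)$$
*and a deterministic algorithm that changes its state only after mistakes, and takes time polynomial in $F$ and $b$ per round until it has made $m$ mistakes. If some $z\in[-1,1]^F$ satisfies $y\,p(z)\ge1$ in every round, it makes fewer than $m$ mistakes.*

The proof is in the Appendix.

### 4.3. Learning the list

**Theorem 4.3.** *Let $\alpha\ge2$. Priority lists of rules of depth at most $\alpha$, with slack $w$, can be learned in every world from*
$$O\big(2^{O(w)}\,n^{\alpha/2}\log n\cdot\epsilon^{-1}\log(n/\delta)\big)$$
*runs, in time polynomial in $2^w,n,N,1/\epsilon$ and $\log(1/\delta)$.*

**Proof:** First suppose that the teacher uses one known rule. For each pair of outcomes, form the polynomial of Lemma 4.1 and ask the algorithm of Lemma 4.2 which outcome comes first. If some outcome is predicted to beat all the others, choose it. Otherwise choose the first outcome in a fixed listing.

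If the choice is wrong, the teacher's outcome was predicted to lose some comparison. We know that it wins this comparison, so we give that polynomial and its true label to the algorithm. Each wrong action thus causes one mistake on a sign. Hence there are fewer than $m=O(2^{O(w)}n^{\alpha/2}\log n)$ wrong actions.

Now let there be $\mu=O(1)$ possible rules of depth at most $\alpha$. Give each rule its own predictor and a *level*, initially $1$. In each situation use a matching rule of least level, breaking ties in a fixed way. Charge each wrong action to the rule used, and update its predictor if the teacher's action corresponds to one of its outcomes. After $m$ charges at one level, raise the rule's level by one and restart its predictor.

We may assume that the teacher's rules are distinct. We claim that its $j$th rule never passes level $j$. Suppose this holds for the earlier rules. When the $j$th rule is used at level $j$, none of them matches, since their levels are smaller. The teacher is then using the $j$th rule too. At this level the predictor receives only valid examples, so it is charged fewer than $m$ times.

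Some rule of the teacher always matches, so the rule used has level at most $\mu$. The total number of updates is therefore at most $\mu^2m$.

Finally, hold the current strategy fixed and test it on $\lceil\epsilon^{-1}\ln((\mu^2m+1)/\delta)\rceil$ fresh runs. If it is consistent with all of them, output it. Otherwise update on one wrong action and repeat. At most $\mu^2m+1$ strategies are tested. Except with probability $\delta$, the output is consistent with a random run with probability at least $1-\epsilon$, and (K2) completes the proof. □

For a rule $\rho$, let $e(\rho)$ be the infimum of all $c$ such that, for every fixed slack, some efficient learner for $\rho$ achieves $\epsilon=\delta=1/10$ with $O(n^c)$ runs. Theorems 3.3 and 4.3 and Lemma 3.5 give:

**Corollary 4.4.** *Under Assumption 3.2, every plain rule $\rho$ with a shown variable satisfies*
$$e(\rho)=\max\{1,\ \mathrm{depth}(\rho)/2\}.$$

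Thus the first two rules of Table 1 have exponents $r/2$ and $1$ for $r\ge2$, although they have the same condition. Annotation also helps, much as it does for Khardon's hierarchical strategies. A variable whose value the teacher announces can be treated as shown. If all values are announced, then for constant slack $\tilde O(n)$ runs suffice for every list.

## 5. Related work

### 5.1. Computational sample complexity

Decatur, Goldreich, and Ron (1999) and Servedio (2000) constructed classes for which efficient learners need more examples than unrestricted ones. Daniely, Linial, and Shalev-Shwartz (2013) obtained such a gap for agnostic learning of halfspaces over 3-sparse vectors, from the hardness of refuting random formulas. Theirs is the closest result in spirit. Our teacher is noiseless, and we obtain the exact exponent for each member of an infinite syntactic family.

Using decryption as the target of learning is due to Kearns and Valiant (1994), and tolerating rare decryption errors appears in Klivans and Sherstov (2009). Applebaum et al. (2010) and Daniely and Vardi (2021) derive hardness of learning from local cryptographic constructions. Theorem 3.3 follows this approach. Its new component is the embedding into an arbitrary plain rule. Superpolynomial time lower bounds, such as those of Vardi (2026) for juntas, address a different question, since our classes are learnable in polynomial time from enough runs.

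### 5.2. Matrix prediction and refutation

The quadratic case of Lemma 4.2 is closely related to Hazan, Kale, and Shalev-Shwartz (2012) and Christiano (2014). Flattening a tensor into a matrix extends such methods to the exponent $\lceil\alpha/2\rceil$.

In batch settings, the exponent $\alpha/2$ for odd $\alpha$ is known for tensor completion (Barak & Moitra, 2016) and for semirandom refutation (Abascal, Guruswami, & Kothari, 2021; Hsieh, Kothari, & Mohanty, 2023). Refutation has also been applied to adaptive table lookups (Korten, Pitassi, & Impagliazzo, 2025). From this literature we take the Cauchy–Schwarz step and the separate treatment of frequent pairs. Choosing signs with a matrix potential follows Zouzias (2012).

Our addition is to perform the decomposition on-line, so that each example contributes a matching. We know of no earlier efficient mistake bound with this exponent for odd degree. A mistake bound is what makes Theorem 4.3 independent of the length of the runs.

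### 5.3. Rules and queries

The sets $T(x)$ form an elimination forest (Liu, 1990). Carmeli et al. (2021) study how the variable sequence affects the cost of accessing query answers in a known lexicographic order. The levels in Theorem 4.3 come from the standard on-line algorithm for decision lists (see Blum, 1998), and the final testing procedure is due to Angluin (1988).

## 6. Conclusions

A shared ordering of objects is an essential part of the efficient learnability of relational strategies from few examples. Under sparse LPN, a sufficiently large constant slack raises the number of runs for a plain rule of depth $\alpha\ge3$ to nearly $n^{\alpha/2}$, although $O(n)$ runs contain enough information. This exponent can be attained. A designer can avoid the gap by placing the arguments of the action first, or by having the teacher announce its bindings.

Two cases remain open. With a completely unknown ordering, our bounds place the exponent of a plain rule only between half its depth and its number of variables. With slack $1$, Corollary 3.4 shows that the exponents are unbounded, but does not determine them.

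## Appendix

### A. Proof of Lemma 4.2

*Parameters.* Put $\kappa=1/(24b^2)$. Add unknowns, one of them fixed to $1$, until $F\ge\kappa^{-2}$ and $F$ exceeds a sufficiently large constant depending on $\alpha$.

Pad each monomial to degree $\alpha$. Cut it into two pieces of degree $\lfloor\alpha/2\rfloor$ and a third of degree $0$ or $1$. Each term now has the form $\sigma z_iz_jz_l$, where $\sigma=\pm1$ and $z_i,z_j,z_l\in[-1,1]$ denote the pieces. Their indices range over disjoint sets $I,J,L$, with $|I|=|J|=F^{\lfloor\alpha/2\rfloor}$ and $|L|=F^{\alpha\bmod2}$. Set
$$S=F^{\alpha/2},\quad g=\lceil S/|L|\rceil,\quad \Lambda=F^{\alpha+3},\quad D=\lceil2\kappa^{-2}\ln(2\Lambda)\rceil,\quad m=\lceil4DS\rceil .$$
This $m$ has the claimed size, and
$$|I|,|J|\le S,\qquad |I||J|\le Sg,\qquad g|L|\le2S,\qquad g\ge1/\kappa,\qquad 2bmg\le\Lambda. \tag{1}$$

*Turning terms into edges.* The algorithm stores only the rounds in which it errs. The $r$th term of a stored polynomial goes to *track* $r$. Each track keeps two signed bipartite multigraphs, called heavy and light. All $2b$ graphs have disjoint vertex sets. A new term $\sigma z_iz_jz_l$ is treated as follows.

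- The term is *heavy* if $(i,l)$ or $(j,l)$ occurs in at least $D$ terms already stored in its track. If $(i,l)$ does, the term creates one edge of sign $\sigma$ in the heavy graph, between the vertices $(i,l)$ and $j$. Otherwise it creates such an edge between $(j,l)$ and $i$.
- Any other term is *light*. The light terms of a track are kept in groups of size at most $g$. Members of a group have the same $l$, distinct $i$, and distinct $j$. The term joins the first group that can take it, and opens a new group if none can. For every earlier member $\sigma'z_{i'}z_{j'}z_l$ of its group, stored with label $y'$, it creates an edge of sign $\sigma\sigma'y'$ in the light graph. This edge joins the left vertex $(i,j')$ to the right vertex $(i',j)$.

The edges created in one round form a matching, and do not depend on the label of that round. The *value* $\zeta(u)$ of a vertex $u$ is the product of the pieces that name it. Values are used only in the analysis.

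*Prediction.* Give each vertex a fresh coordinate in $\mathbb R^\Lambda$ for its first $D$ edges, another for its next $D$ edges, and so on. By (1), there are enough coordinates for $m$ stored rounds. Let $A_t$ be the symmetric signed adjacency matrix of the matching of stored round $t$, in these coordinates. Each $A_t^2$ is diagonal, and $\sum_tA_t^2\preceq D\cdot\mathrm{Id}$. Define
$$X=\sum_t\Big(\kappa y_tA_t-\frac{\kappa^2}{2}A_t^2\Big),\qquad \Phi=\operatorname{tr}e^X.$$
Initially $\Phi=\Lambda$.

Given a new polynomial, form its matrix $A$. For each possible label, compute to within $1/2$ the value that $\Phi$ would have if the round were stored with that label. Predict the label with the larger computed value. The matrices have polynomial dimension and norm, so this takes polynomial time.

The Golden–Thompson inequality states that $\operatorname{tr}e^{X+Y}\le\operatorname{tr}(e^Xe^Y)$ for real symmetric $X,Y$ (see Bhatia, 1997). The average of the two possible new potentials is therefore at most
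$$\operatorname{tr}\big(e^X\cosh(\kappa A)\,e^{-\kappa^2A^2/2}\big)\le\operatorname{tr}e^X .$$
On a mistake the label with the smaller computed value is stored, so $\Phi$ grows by at most $1$.

*A bound for each graph.* Suppose that $m$ mistakes occur, and stop at that point. Then $\Phi\le\Lambda+m\le2\Lambda$, so $X\preceq\ln(2\Lambda)\cdot\mathrm{Id}$. By the choice of $D$,
$$\sum_ty_tA_t\preceq\kappa D\cdot\mathrm{Id}.$$
Consider one of the graphs, with $E$ edges and $V$ non-isolated vertices. It occupies at most $V+2E/D$ coordinates. Apply the last inequality to the vector that equals $\zeta(u)$ on each coordinate of each vertex $u$ of this graph, and is zero elsewhere. We get
$$\sum_{e=uu'}y_e\operatorname{sign}(e)\,\zeta(u)\zeta(u')\ \le\ \kappa E+\kappa DV/2, \tag{2}$$
where $y_e$ is the label of the round that created the edge $e$.

Define the *gain* of a term stored with label $y$ as $y\sigma z_iz_jz_l$. By the promise of the lemma, all gains together sum to at least $m$. We show that in each track the heavy terms gain less than $m/(2b)$ in total, and so do the light terms. This is a contradiction.

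*Heavy terms.* Their total gain is the left side of (2) for the heavy graph. A track holds at most $m$ terms, so $E\le m$, and at most $2m/D$ pairs occur $D$ times or more. Hence $V\le2m/D+2S$, and the total gain is at most
$$2\kappa m+\kappa DS\le\tfrac94\kappa m<\frac m{2b}.$$

*Light terms.* A term opens a new group only if every non-full group with the same $l$ contains its $i$ or its $j$. Since the term is light, there are at most $2(D-1)$ such groups. Thus each $l$ has at most $2D$ non-full groups at any time. By (1), the number of groups is at most
$$m/g+2D|L|\le2m/g.$$

For a group $R$, let $Y_R$ be the sum of $y\sigma z_iz_j$ over its members. Expand $\sum_RY_R^2$. The squares contribute at most $m$. Each unordered pair of members of a group corresponds to one edge of the light graph, so the cross terms equal twice the left side of (2). Here $E\le mg/2$ and $V\le2|I||J|\le2Sg$. Therefore
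$$\sum_RY_R^2\le m+\kappa mg+2\kappa DSg\le\tfrac52\kappa mg .$$
Members of a group share $z_l$, so their total gain is at most $|Y_R|$. By Cauchy–Schwarz, the light terms gain at most
$$\sqrt{\frac{2m}{g}\cdot\frac52\kappa mg}=m\sqrt{5\kappa}<\frac m{2b}.$$
This completes the proof. □
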